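# A martingale proof of the limit theorems for nonlinear modal regression with dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the convergence rate and asymptotic normality of the nonlinear modal estimator of Ullah, Wang and Yao (2022) for stationary α-mixing samples. We use their model assumption that the error has mode zero given the past, taken to mean that its conditional density is continuous and maximal at zero. The summands of the objective function are then nearly martingale differences, and both theorems follow from one quadratic approximation. We keep the original mixing rate, bandwidth range and once-differentiable regression function, in every dimension. The published statement is false as printed, and we repair it in two ways. We add a local uniformity condition, namely a square-integrable envelope for the gradient and bounded derivatives of the error density near zero. We also correct the sign of the bias and two kernel constants.

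**KEYWORDS**

α-mixing, asymptotic normality, dependent data, martingale, modal regression

## 1 | INTRODUCTION

Modal regression describes the most likely value of a response given its covariates, which makes it attractive for skewed or contaminated data. Its kernel estimator descends from Parzen (1962). For independent samples, it was studied by Kemp and Santos Silva (2012) and Yao and Li (2014) in linear models and by Khardani and Yao (2017) in nonlinear ones. Kemp et al. (2020) treated linear dynamic systems. Ullah, Wang and Yao (2022), henceforth UWY, considered nonlinear models under α-mixing. Their main result says that a maximizer converges at the rate $(nh^3)^{-1/2}+h^2$ and has the same normal limit as under independence.

The established route to such a result obtains the rate from a third-order Taylor expansion of the objective function, and the limit law from a further expansion of the score (Yao & Li, 2014). Under mixing, the resulting sums need covariance bounds, and the score needs a central limit theorem by large and small blocks (Cai & Ould-Saïd, 2003). The conditions and discussion in UWY point to this route. We have not seen their online appendix, so our comparisons are with the route just described.

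This paper starts from a different observation. Let $f_t$ be the density of the error given the past. The model says that $f_t(0)-f_t(y)$ is nonnegative, and the mean of this difference is small for small $y$. A nonnegative variable with a small mean is small, so every $f_t$ is nearly flat at zero. An increment of the kernel integrates to zero, and is therefore nearly unpredictable. The normal limit then comes from the martingale central limit theorem. We differentiate the objective function only once, and need no sample Hessian, no truncation of the covariates and no joint density of two errors. The mixing rate is used in a single lemma.

Several ingredients are borrowed. Conditioning on the past in mode regression appears in Kemp et al. (2020), and passing from a quadratic approximation to the maximizer is classical (Pollard, 1985). Our norm is a form of Kolmogorov's chaining. The dyadic decomposition in Lemma 2 adapts that of Peligrad and Utev (2005), which Cuny (2017) extended to smooth Banach spaces. Interpolation of mixing inequalities is developed in Bradley and Bryc (1985). We prove Lemma 2 directly because the equicontinuity theorem of Andrews and Pollard (1994) ties the mixing rate to the dimension, while that of Dedecker et al. (2026) requires a geometric rate.

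Section 2 presents the model and the theorems, and Section 3 concludes. Appendix A contains the complete proof. Appendix B, which the proof does not use, gives three examples that explain the form of the statements.

## 2 | NONLINEAR MODAL REGRESSION

### 2.1 | Nonlinear modal estimator

Let $\{(Y_t,X_t)\}_{t\in\mathbb Z}$ be strictly stationary, with

$$Y_t=r(X_t,\beta_0)+\epsilon_t,\qquad \operatorname{Mode}(\epsilon_t\mid\mathcal F_{t-1})=0\quad\text{a.s.},\tag{1}$$

where $\mathcal F_{t-1}$ is generated by $X_t$ and $\{(X_s,\epsilon_s)\}_{s<t}$. This is model (2) of UWY. Their printed σ-field also contains $\epsilon_t$ itself, which must be removed for a conditional density to exist, as it is in their model (10).

The mode restriction means that $\epsilon_t$ has a conditional density $f_t$ given $\mathcal F_{t-1}$ that is continuous at zero and satisfies $f_t(y)\le f_t(0)$ for all $y$. We assume nothing more about $f_t$, and choose its versions to be stationary in $t$.

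Numbering the sample from zero for convenience, the objective function is

$$Q_n(\beta)=\frac1{nh}\sum_{t=0}^{n-1}K\left(\frac{Y_t-r(X_t,\beta)}{h}\right).\tag{2}$$

### 2.2 | Asymptotic property

We write $|\cdot|$ for the Euclidean norm, $\dot r=\partial r/\partial\beta$ and $g_t=\dot r(X_t,\beta_0)$. Let $q(\cdot\mid x)$ be the density of $\epsilon_t$ given $X_t=x$, and put

$$J=\mathbb E[q''(0\mid X_t)g_tg_t^T],\qquad M=\mathbb E[q'''(0\mid X_t)g_t],\qquad L=\mathbb E[q(0\mid X_t)g_tg_t^T].$$

Also let $\mu=\int v^2K(v)\,dv$ and $\nu=\int K'(v)^2\,dv$. We use the following conditions.

**C1** $\beta_0$ is interior to the parameter space $\Theta\subset\mathbb R^p$.

**C2** $K$ is a symmetric, continuously differentiable density, and $K(v)+|K'(v)|\le C\exp(-|v|)$.

**C3** $r(x,\cdot)$ is continuously differentiable on a neighbourhood of $\beta_0$.

**C4** $q$ is bounded, and $q(\cdot\mid x)$ is three times continuously differentiable and maximal at zero.

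**C5** The α-mixing coefficients $\rho(k)$ satisfy $\sum_k k^\gamma\rho(k)^{\delta/(2+\delta)}<\infty$ for some $\delta\in[0,1)$ and $\gamma>\delta/(2+\delta)$. For $\delta=0$, this means that $\rho(k)=0$ eventually.

**C6** $n^{-1}\sum_tq''(0\mid X_t)g_tg_t^T$ converges in probability to a negative definite matrix.

**C7** For some $\eta>0$, the envelope $G(x)=\sup_{|\beta-\beta_0|\le\eta}|\dot r(x,\beta)|$ satisfies $\mathbb EG(X_t)^2<\infty$, and $q',q'',q'''$ are bounded on $|y|\le\eta$ uniformly in $x$.

*Conditions C1–C6* are implied by the conditions of UWY with the same labels. *Condition C2* also admits the Gaussian kernel, which they use by default.

*Condition C7* is our only addition. It makes C3 and C4 locally uniform, and asks for no higher moment than the second moment that UWY assume at $\beta_0$. Its first half follows from their C3 when $r$ is linear, and its second half follows from C4 when $q$ does not depend on $x$. Without the first half, Theorem 2 is false (Example 1). Without the second, $M$ need not exist.

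Since mixing implies ergodicity, the limit in C6 is $J$. Since $\rho$ is nonincreasing, C5 makes $k^{1+\gamma}\rho(k)^{\delta/(2+\delta)}$ bounded. For $0<\delta<1$ we have $(1+\gamma)(2+\delta)/\delta>2+2/\delta>4$. Hence, in all cases,

$$\rho(k)\le Ck^{-b}\quad\text{for some }b>4.\tag{3}$$

**Theorem 1** *Assume (1) and C1–C7, and let $h\to0$ and $nh^5\to\infty$. There is an estimator $\hat\beta$ that is a local maximizer of (2) with probability tending to one and satisfies*

$$|\hat\beta-\beta_0|=O_p\big((nh^3)^{-1/2}+h^2\big).$$

**Theorem 2** *If in addition $nh^7=O(1)$, the estimator in Theorem 1 satisfies*

$$\sqrt{nh^3}\left[\hat\beta-\beta_0+\frac{\mu h^2}{2}J^{-1}M\right]\xrightarrow{d}N\big(0,\ \nu J^{-1}LJ^{-1}\big).$$

*The bias term may be omitted when $nh^7\to0$. The same conclusions hold for any $\tilde\beta$ that has the rate in Theorem 1 and satisfies $Q_n(\tilde\beta)\ge Q_n(\hat\beta)$, in particular for a global maximizer with that rate.*

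**Remark 1** UWY print the bias with the opposite sign, with $1$ in place of $\mu$, and the variance with $\int v^2K^2$ in place of $\nu$. For the Gaussian kernel, $\mu=1$ and $K'(v)=-vK(v)$, so only the sign differs. For other kernels the printed constants are in general incorrect. When $r(x,\beta)=\beta$, our formula is the classical one for the kernel mode estimator (Eddy, 1980).

**Remark 2** The conditions do not identify $\beta_0$ globally, so the maximizer in Theorem 1 has to be local. Theorem 2 fails if the mode restriction in (1) is imposed only given $X_t$ (Example 2). It also cannot be asserted for every local maximizer with the right rate (Example 3).

## 3 | CONCLUDING REMARKS

In this paper, we derive the two theorems of UWY, with the uniformity condition C7 and corrected constants, from one approximation of the objective function. The proof explains why dependence leaves the limit unchanged: the conditional mode restriction makes the kernel increments nearly unpredictable. It also shows that one derivative of the kernel suffices, and that the auxiliary sequence $d_n$ in their mixing condition is unnecessary. We do not know whether the exponent in (3) can be lowered while keeping only second moments.

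## APPENDIX A | PROOFS

### A.1 | Notation and standard facts

Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. For a random element $V$ of a normed space, let $\|V\|_s=(\mathbb E\|V\|^s)^{1/s}$. Besides the ergodic theorem, we use four standard facts.

- **F1** Martingale differences in the sequence space $\ell^\kappa$, $2\le\kappa<\infty$, satisfy $\|\sum d_i\|_2^2\le(\kappa-1)\sum\|d_i\|_2^2$ (Pinelis, 1994).
- **F2** Let $V',V$ be $\ell^2$-valued and measurable for two σ-fields with mixing coefficient $\alpha$. If $\mathbb EV'=0$ and $s>2$, then $|\mathbb E\langle V',V\rangle|\le15\alpha^{1/2-1/s}\|V'\|_2\|V\|_s$ (Dehling & Philipp, 1982).
- **F3** (Riesz–Thorin) Suppose a linear map $L^{s_i}(\ell^{\kappa_i})\to L^2(\ell^{\kappa_i})$ has norm at most $C_i$ for $i=0,1$, with exponents in $[2,\infty)$. For $0<\theta<1$, its norm is at most $2C_0^{1-\theta}C_1^\theta$ at the exponents whose reciprocals are the averages of those for $i=0,1$ with weights $1-\theta,\theta$ (Benedek & Panzone, 1961).
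- **F4** The row sums of a martingale difference array converge in law to $N(0,\Sigma)$ if the Lindeberg condition holds and the summed conditional covariances converge in probability to the constant $\Sigma$ (Hall & Heyde, 1980, Corollary 3.1).

Put $a=(nh^3)^{-1/2}+h^2$. The bandwidth conditions give $a/h\to0$. Fix a cube $U=[-R,R]^p$, and let $n$ be large. Constants $C$ may depend on $R$ but not on $n$. For $u\in U$, define

$$\Delta(x,u)=r(x,\beta_0+au)-r(x,\beta_0),\qquad m(x,y)(u)=\frac ha\left\{K\left(\frac{y-\Delta(x,u)}h\right)-K\left(\frac yh\right)\right\},$$

and

$$m_t=m(X_t,\epsilon_t),\qquad\psi_t=-K'(\epsilon_t/h)g_t,\qquad\xi_t(u)=m_t(u)-u^T\psi_t.$$

Then $|\Delta|\le CaG$, and the rescaled objective function is

$$\Lambda_n(u):=a^{-2}\{Q_n(\beta_0+au)-Q_n(\beta_0)\}=\frac1{nh^2a}\sum_{t=0}^{n-1}m_t(u).$$

To obtain bounds that are uniform in $u$, we regard functions on $U$ as elements of $\ell^\kappa$. Since $b>4$, we can fix $\tau\in(0,1/3)$ with

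$$(1-3\tau)(b-b\tau-1)>3.\tag{A1}$$

Let $\kappa=(p+2)/\tau$, $U_{-1}=\{0\}$ and $U_k=U\cap2^{-k}R\,\mathbb Z^p$ for $k\ge0$. For $v\in U_k$, let $\pi_kv$ be a nearest point of $U_{k-1}$. We identify a Lipschitz function $\phi$ vanishing at zero with its sequence of weighted increments, so that

$$\|\phi\|^\kappa=\sum_{k\ge0}2^k\sum_{v\in U_k}|\phi(v)-\phi(\pi_kv)|^\kappa.$$

This norm satisfies

$$C^{-1}\sup_U|\phi|\ \le\ \|\phi\|\ \le\ C\big(\sup_U|\phi|\big)^{1-\tau}\operatorname{Lip}(\phi)^\tau.\tag{A2}$$

For the left inequality, join a grid point to zero by one increment at each level $k$. That increment is at most $2^{-k/\kappa}\|\phi\|$. For the right inequality, level $k$ has at most $C2^{kp}$ increments, each at most $C(\sup|\phi|)^{1-\tau}\{2^{-k}\operatorname{Lip}(\phi)\}^\tau$, and $\tau\kappa=p+2$.

### A.2 | Three lemmas

We first record the flatness of $f_t$. As $\varepsilon\downarrow0$, the averages of $f_t$ over $[-\varepsilon,\varepsilon]$ tend to $f_t(0)$ and never exceed it. Their conditional means given $X_t$ tend to $q(0\mid X_t)$. By Fatou's lemma, $\mathbb E\{f_t(0)\mid X_t\}=q(0\mid X_t)$. Thus $D_t(y)=f_t(0)-f_t(y)$ satisfies

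$$D_t\ge0,\qquad\mathbb E\{D_t(y)\mid X_t\}=q(0\mid X_t)-q(y\mid X_t)\le C|y|\quad\text{for almost every }y.\tag{A3}$$

**Lemma 1** *We have*

$$\text{(a) }\|m_0\|_2\le Ch^{1/2},\qquad\text{(b) }\|m_0\|_{2/\tau}\le C/h,\qquad\text{(c) }\|\mathbb E_{-1}m_0\|_2\le Ch^{1-\tau},\qquad\text{(d) }\|\xi_0\|_2=o(h^{1/2}).$$

*Proof.* Let $H=h+aG(x)$. Since $|y-\Delta|/h\ge|y|/H-C$, both $K$ and $|K'|$ at $(y-\Delta)/h$ are at most $C\exp(-|y|/H)$. The gradient of $m$ in $u$ is $-K'((y-\Delta)/h)\,\dot r(x,\beta_0+au)$. Therefore

$$\operatorname{Lip}(m)\le CG\exp(-|y|/H),\qquad\sup_U|m|\le C\min(G,h/a)\exp(-|y|/H).$$

As $\min(G,h/a)\le2Gh/H$, inequality (A2) gives

$$\|m(x,y)\|\le A\exp(-|y|/H),\qquad A:=CG\,(h/H)^{1-\tau}.$$

(a) We have $\int\|m(x,y)\|^2dy\le A^2H\le ChG^2$, and $q$ is bounded.

(b) From $H\ge aG$ and $a\ge h^2$, we get $A\le CG^\tau/h$.

(c) Because $\int m(x,y)\,dy=0$,

$$\mathbb E_{-1}m_0=\int m(X_0,y)f_0(y)\,dy=-\int m(X_0,y)D_0(y)\,dy.$$

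The first integral has norm at most $A$. By (A3), the norm of the second has conditional mean at most $CAH^2$ given $X_0$. Hence

$$\mathbb E\big(\|\mathbb E_{-1}m_0\|^2\mid X_0\big)\le CA^2\min(1,H^2)\le CA^2H^{2-2\tau}\le CG^2h^{2-2\tau}.$$

(d) Write $\xi_0=\xi(X_0,\epsilon_0)$. Then $h^{-1}\|\xi_0\|_2^2\le C\,\mathbb E\int\|\xi(X_0,hv)\|^2dv$. For fixed $x$ and $v$, the gradient of $\xi(x,hv)$ is

$$K'(v)\dot r(x,\beta_0)-K'(v-\Delta/h)\,\dot r(x,\beta_0+au).$$

It tends to zero uniformly on $U$ because $a/h\to0$, so $\|\xi(x,hv)\|\to0$. Once $H\le2h$, this norm is at most $CG\exp(-|v|/2)$. Thus the inner integral tends to zero for each $x$. By the estimate in (a) and $\nu<\infty$, that integral is always at most $CG^2$. Dominated convergence completes the proof. ∎

**Lemma 2** $\ \big\|\sum_{t=0}^{n-1}(\mathbb E_{t-1}m_t-\mathbb Em_t)\big\|_2=o(\sqrt{nh})$.

*Proof.* Let $Z_t=m_t-\mathbb Em_t$ and $S_k=\sum_{t=0}^{k-1}Z_t$. Let $\bar k$ denote the least power of two that is at least $k$. With $w$ running over $1,2,4,\dots$, put

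$$e_w=\max_{k\le w}\|\mathbb E_{-w}S_k\|_2,\qquad\Gamma=\sum_{w\le\bar n}\frac{e_w}{\sqrt{wh}}<\infty.$$

*Step 1: reduction to $\Gamma$.* Fix $k\le\bar n$, and let $P_w=\sum_{t=0}^{k-1}\mathbb E_{w\lfloor t/w\rfloor-w}Z_t$. Then $P_1=\sum_{t=0}^{k-1}\mathbb E_{t-1}Z_t$ and $P_{\bar k}=\mathbb E_{-\bar k}S_k$.

For $w<\bar k$, let $V_i$ collect the terms of $P_w$ with $2iw\le t<2(i+1)w$. It is $\mathcal F_{2iw}$-measurable, and $\|V_i\|_2\le2e_w$ by stationarity. Moreover,

$$P_w-P_{2w}=\sum_i\big(V_i-\mathbb E_{2(i-1)w}V_i\big)$$

is a sum of at most $\bar k/(2w)$ martingale differences. Applying F1 and summing over $w$ gives the first bound below. The second follows by applying F1 and Lemma 1(a) to the martingale $S_k-P_1$:

$$\Big\|\sum_{t=0}^{k-1}\mathbb E_{t-1}Z_t\Big\|_2\le C\,\Gamma\sqrt{kh},\qquad\|S_k\|_2\le C(1+\Gamma)\sqrt{kh}.\tag{A4}$$

It remains to show that $\Gamma\to0$.

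*Step 2: short lags.* Lemma 1(c) gives $e_w\le Cwh^{1-\tau}$. Hence the terms of $\Gamma$ with $w\le h^{3\tau-1}$ sum to $O(h^{\tau/2})$.

*Step 3: long lags.* Let $s=2/\tau$. For $V$ measurable with respect to the observations at times $t\ge0$, put $TV=\mathbb E_{-w}V-\mathbb EV$. In $\ell^2$, we have $\|TV\|_2^2=\mathbb E\langle TV,V\rangle$. By F2 and (3), $T:L^s(\ell^2)\to L^2(\ell^2)$ therefore has norm at most

$$15\rho(w-1)^{(1-\tau)/2}\le Cw^{-b(1-\tau)/2}.$$

On $L^2(\ell^{2\kappa})$ its norm is at most $2$. Now F3 with $\theta=1/(\kappa-1)$, followed by Hölder's inequality, gives in $\ell^\kappa$

$$\|TV\|_2\le C\|V\|_2^{1-\theta}\big(w^{-b(1-\tau)/2}\|V\|_s\big)^\theta.$$

Take $V=S_k$ with $k\le w\le\bar n$. Lemma 1(b) gives $\|S_k\|_s\le Cw/h$, and with (A4) we obtain

$$\frac{e_w}{\sqrt{wh}}\le C(1+\Gamma)\big(w^{-(b-b\tau-1)}h^{-3}\big)^{\theta/2}.$$

By (A1), the terms with $w>h^{3\tau-1}$ sum to $o(1)(1+\Gamma)$. Together with Step 2, this gives $\Gamma\le o(1)(1+\Gamma)$, so $\Gamma\to0$. ∎

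**Lemma 3** *Let $d_t=\psi_t-\mathbb E_{t-1}\psi_t$ and $N_n=(nh)^{-1/2}\sum_{t=0}^{n-1}d_t$. Then $N_n\xrightarrow{d}N(0,\nu L)$, and*

$$\sup_{u\in U}\left|\Lambda_n(u)-u^TW_n-\tfrac12u^TJu\right|=o_p(1),\qquad W_n:=\frac1a\left\{\frac{N_n}{\sqrt{nh^3}}+\frac{\mu h^2}2M\right\}.\tag{A5}$$

*Proof. The normal limit.* We have $h^{-1}\mathbb E_{t-1}d_td_t^T=\omega_tg_tg_t^T$, where

$$\omega_t=\int K'(v)^2f_t(hv)\,dv-h\left\{\int K'(v)f_t(hv)\,dv\right\}^2.$$

This lies in $[0,\nu f_t(0)]$ and tends to $\nu f_t(0)$. Since $\mathbb E[f_t(0)g_tg_t^T]=L$ is finite, $\mathbb E[|\omega_t-\nu f_t(0)|\,|g_t|^2]\to0$ by dominated convergence. The ergodic theorem then gives $n^{-1}\sum\omega_tg_tg_t^T\to\nu L$ in probability. As $|d_t|\le C|g_t|$, the Lindeberg sum at level $\varepsilon$ is at most

$$\nu\,\mathbb E\big[f_0(0)|g_0|^2\,1\{C|g_0|>\varepsilon\sqrt{nh}\}\big]\to0.$$

Hence F4 applies.

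*The random part of $\Lambda_n$.* We have the identity

$$\sum_t(m_t-\mathbb Em_t)(u)=u^T\sum_td_t+\sum_t(\xi_t-\mathbb E_{t-1}\xi_t)(u)+\sum_t(\mathbb E_{t-1}m_t-\mathbb Em_t)(u).$$

The second sum on the right has norm $o_p(\sqrt{nh})$ by F1 and Lemma 1(d), and so does the third by Lemma 2. Divide by $nh^2a\ge\sqrt{nh}$ and use (A2). Uniformly on $U$,

$$\Lambda_n(u)-\mathbb E\Lambda_n(u)=\frac{u^TN_n}{a\sqrt{nh^3}}+o_p(1).$$

*The mean of $\Lambda_n$.* With $\Delta=\Delta(X_0,u)$,

$$\mathbb E\Lambda_n(u)=a^{-2}\,\mathbb E\int K(v)\{q(hv+\Delta\mid X_0)-q(hv\mid X_0)\}\,dv.$$

Multiply $q$ by a smooth cutoff that is supported in $(-\eta,\eta)$ and equals one on $[-\eta/2,\eta/2]$. This changes the display by at most

$$Ca^{-2}\Big\{\mathbb P(CaG>\eta/4)+\int_{|hv|>\eta/4}K(v)\,dv\Big\},$$

which is $o(1)$ because $\mathbb EG^2<\infty$ and $a\ge h^2$. So we may assume that $q',q'',q'''$ are bounded everywhere. By Taylor's formula, the inner integral then equals

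$$\Delta\int K(v)q'(hv\mid X_0)\,dv+\tfrac12\Delta^2\big\{q''(0\mid X_0)+O(\min(1,h+aG))\big\}.$$

Since $q'(0\mid x)=0$ and $K$ is symmetric, $h^{-2}\int K(v)q'(hv\mid x)\,dv$ converges boundedly to $\frac\mu2q'''(0\mid x)$. Also $\sup_U|\Delta/a-g_0^Tu|$ tends to zero and is at most $CG$. Using $h^2/a\le1$ and dominated convergence, we obtain, uniformly on $U$,

$$\mathbb E\Lambda_n(u)=\frac{\mu h^2}{2a}u^TM+\frac12u^TJu+o(1).$$

Adding the random part proves (A5). ∎

### A.3 | Proof of Theorems 1 and 2

The quadratic in (A5) is maximized at $u_n=-J^{-1}W_n$, and $u_n=O_p(1)$ by the definition of $a$. Since (A5) holds for every fixed $R$, it also holds on $[-R_n,R_n]^p$ for some $R_n\to\infty$ with $aR_n\to0$.

Let $\hat u$ be a measurable maximizer of the continuous function $\Lambda_n$ on this cube, and put $\hat\beta=\beta_0+a\hat u$. With probability tending to one, $u_n$ lies in the cube, and then

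$$0\le\Lambda_n(\hat u)-\Lambda_n(u_n)=\tfrac12(\hat u-u_n)^TJ(\hat u-u_n)+o_p(1).\tag{A6}$$

As $J$ is negative definite, $\hat u=u_n+o_p(1)=O_p(1)$. Thus $\hat u$ is interior to the cube with probability tending to one, so $\hat\beta$ is a local maximizer. Furthermore,

$$\hat\beta-\beta_0=-J^{-1}\left\{\frac{N_n}{\sqrt{nh^3}}+\frac{\mu h^2}2M\right\}+o_p(a).$$

This proves Theorem 1.

If $nh^7=O(1)$, then $a\sqrt{nh^3}=O(1)$. Multiplying the last display by $\sqrt{nh^3}$ and using Lemma 3 gives the limit in Theorem 2. The scaled bias is $O(\sqrt{nh^7})$, so it vanishes when $nh^7\to0$. Finally, (A6) holds equally for $(\tilde\beta-\beta_0)/a$ in place of $\hat u$, which proves the last assertion. ∎

## APPENDIX B | EXAMPLES

In all three examples, $p=1$, $\Theta=[-1,1]$, $\beta_0=0$, $h=n^{-1/6}$ and $K$ is Gaussian. Each $\epsilon_t$ is standard normal and independent of $X_t$. Conditions C1–C6 hold throughout.

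**Example 1 (the envelope in C7).** Take independent observations with $\mathbb P(X>x)=x^{-1/8}$ for $x\ge1$, and $r(x,\beta)=\beta+x\beta^2$. Then $\mathbb EQ_n(\beta)$ is the mean of the $N(0,1+h^2)$ density evaluated at $r(X,\beta)$.

If $|\beta|\ge1/n$, then $r(X,\beta)\ge1$ whenever $X\ge2n^2$. Hence $\mathbb EQ_n(\beta)\le\mathbb EQ_n(0)-cn^{-1/4}$ for some $c>0$. The upper level sets of $(x,y)\mapsto K((y-r(x,\beta))/h)$ are strips in the plane, which form a Vapnik–Chervonenkis class. Integrating over the levels gives

$$\sup_\beta|Q_n-\mathbb EQ_n|=O_p(n^{-1/2}h^{-1})=O_p(n^{-1/3}).$$

The global maximizer is therefore $O_p(1/n)$. It has the rate in Theorem 1, but $\sqrt{nh^3}\,\hat\beta\to0$ in probability.

**Example 2 (conditioning on the past).** Let $X_t=1$, $r=\beta$ and $\epsilon_t=\zeta_{t+B_t}$. Here the $\zeta_j$ are standard normal, the $B_t$ are Bernoulli$(1/2)$, and all are independent. The errors are stationary and 1-dependent, and C7 holds.

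Each $\zeta_j$ occurs at most twice, and the mean square of its multiplicity is $3/2$. Lindeberg's theorem, conditionally on the $B_t$, gives $\sqrt{nh^3}\,Q_n'(0)\xrightarrow{d}N(0,\frac32\nu L)$. Also $\operatorname{Var}Q_n^{(j)}(\beta)=O(n^{-1}h^{-2j-1})$ for $j=2,3$. Integrating the third derivative over $[-h,h]$ shows that $Q_n''\to J$ in probability, uniformly on that interval. The local maximizer there has $3/2$ times the asymptotic variance in Theorem 2.

**Example 3 (other local maximizers).** Take independent observations with $X$ uniform on $[0,1]$, and let $\zeta_j(X)=\pm1$ encode its $j$th binary digit. For $j\ge16$, prescribe

$$r(x,1/j)=1/j,\qquad\dot r(x,1/j)=1+\zeta_j(x)/\log\log j.$$

Interpolate by cubics, extend linearly beyond $1/16$, and set $r=\beta$ for $\beta\le0$. Then $\dot r$ is bounded and continuous in $\beta$, so (1) and C7 hold.

With $k_{tj}=-(nh^2)^{-1}K'((\epsilon_t-1/j)/h)$, we have

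$$Q_n'(1/j)=\sum_tk_{tj}+\frac{\sum_tk_{tj}\,\zeta_j(X_t)}{\log\log j}.$$

For $j\ge n$, replacing $1/j$ by zero changes $\sum_tk_{tj}$ and $\sum_t|k_{tj}|$ by $O(n^{-1}h^{-3})=o(1)$. Thus, uniformly in such $j$, the first sum is $o_p(1)$, and $h$ times the second converges in probability to a positive constant.

Given the errors, each $j$ independently matches a prescribed pattern of $n$ signs with probability $2^{-n}$. With probability tending to one, some $j\in[n,3^n]$ makes all the products $k_{tj}\zeta_j(X_t)$ negative, and some $j'\in(3^n,4^n]$ makes them all positive. Since $h\log n\to0$, we get $Q_n'(1/j')>0>Q_n'(1/j)$. Hence $Q_n$ has a local maximizer in $(0,1/n)$, which has the rate in Theorem 1 but not the limit in Theorem 2.
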